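# Nonmonotone Projected Gradient for Convex Objectives with a Common Minimizer: The Exact Power of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-type nonmonotone projected gradient algorithm is known to converge linearly when the objectives satisfy Polyak–Łojasiewicz inequalities at a common minimizer and the search direction gives each objective a sufficient descent relative to its own gradient. We determine what remains without the second assumption, for m convex objectives on Rⁿ with L-Lipschitz gradients and a common minimizer, in the componentwise order.

Suppose that every subfamily of objectives grows quadratically with modulus ν, and let κ = L/ν ≥ 4. With fixed memory and line search parameters, and trial steps of order 1/L, the algorithm reduces the Pareto gap by a factor ε in O(κ^min{m,n} log(1/ε)) iterations. The exponent is exact. For every κ > 1 we construct m quadratics on which each fixed-factor reduction takes Ω(κ[(κ+1)²/(4κ)]^(m−1)) iterations. This holds from an open set of starting points, for all step sizes that pass the max-type test, provided the memory does not exceed that number of iterations. Thus the cost is exponential in m even for nearly perfectly conditioned objectives. Without constraints, the growth condition is also necessary for uniform linear convergence on all subfamilies.

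**Keywords:** Vector optimization, projected gradient algorithm, nonmonotone line search, linear convergence, lower bound

## 1. Introduction

We study the constrained vector optimization problem (CVOP)

$$\min F(x)=(f_1(x),\dots,f_m(x)),\qquad \text{s.t. } x\in C,$$

where $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\mathbb R^m$ is ordered componentwise.

Fliege and Svaiter [1] introduced steepest descent for several objectives. Graña Drummond and Iusem [2] extended it to constraints by means of the direction

$$v(x)=\arg\min_{x+v\in C}\Big\{\tfrac12\|v\|^2+\beta\max_i\langle\nabla f_i(x),v\rangle\Big\}.\tag{1-1}$$

The max-type line search of Grippo, Lampariello and Lucidi [3] compares a trial value with the largest of several recent values. Dai [4] proved its linear convergence for one strongly convex objective. Nonmonotone searches for several objectives are studied in [5] [6] [7].

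The paper [8] combines (1-1) with the max-type search. Its Theorem 3.10 asserts linear convergence under three assumptions, each imposed for all $i$:

- **(A1)** $\nabla f_i$ is $L$-Lipschitz.
- **(A2)** $\langle\nabla f_i(x_k),v(x_k)\rangle\le-c\|\nabla f_i(x_k)\|^2$ for all $k$, with a fixed $c>0$.
- **(A3)** $\lambda_1\|\nabla f_i(x)\|^2\le f_i(x)-f_i(x^*)\le\lambda_2\|\nabla f_i(x)\|^2$ for all $x$, with fixed $x^*\in C$ and $\lambda_1,\lambda_2>0$.

Assumption (A3) says that each objective satisfies the Polyak–Łojasiewicz (PL) inequality and that $x^*$ minimizes all of them. Assumption (A2) is a statement about the run, and it forces all the gradient norms to stay comparable. We ask whether (A2) can be removed, and at what cost.

For strongly convex objectives with condition number $\kappa$, the monotone method needs $O(\kappa\log(1/\varepsilon))$ iterations, independently of $m$ [9] [10]. Tanabe, Fukuda and Yamashita [10] also obtain a linear rate from a multiobjective PL inequality, which is a hypothesis on the whole map $F$, and they verify it in structured cases. Chen, Tang and Yang [11] trace slow convergence to imbalance between the objectives and remedy it by rescaling. Other algorithms for objectives with a common minimizer are studied in [12]. For one objective, replacing strong convexity by the PL inequality leaves the order of the rate unchanged. We show that for $m$ objectives it raises $\kappa$ to the power $m$. We know of no earlier result of this kind.

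Our results concern convex objectives with a common minimizer.

1. If every subfamily of objectives grows quadratically, (A2) is unnecessary. For fixed parameters and $\kappa\ge4$, the iteration bound is $O(\kappa^{\min\{m,n\}}\log(1/\varepsilon))$ (Theorem 3.3).
2. The exponent is exact. When $n>m$ and the memory is not excessive, no choice of step sizes and no rescaling of the objectives with bounded ratios lowers it (Theorem 3.5 and Remark 3.6).
3. Without constraints, the growth condition is equivalent to uniform linear convergence on every subfamily (Theorem 3.7).
4. The growth condition follows from (A3) when the objectives are $C^2$ and $C$ is polyhedral (Proposition 3.8). Under (A1), (A3) and convexity alone, the rate can be arbitrarily close to $1/k$ (Example 3.9).

The growth condition combines quadratic growth of each objective with linear regularity of the solution sets in the sense of [13]. Our main estimate is uniform in the weights given to the objectives. In this respect it resembles the bounds for scaled projections in weighted least squares [14].

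## 2. Related Definitions and Lemmas

Throughout, the $f_i:\mathbb R^n\to\mathbb R$ are convex and satisfy (A1), and some $x^*\in C$ minimizes every $f_i$ over $\mathbb R^n$. Adding constants to the objectives does not affect the algorithm, so we assume $f_i(x^*)=0$. For a nonempty set $I\subseteq\{1,\dots,m\}$, write

$$S_i=\{x: f_i(x)=0\},\qquad S_I=C\cap\bigcap_{i\in I}S_i .$$

**Definition 2.1** A point $x\in C$ is *weakly Pareto optimal* if no $y\in C$ satisfies $f_i(y)<f_i(x)$ for all $i$. The *Pareto gap*, which is the merit function used in [10], is

$$u(x)=\sup_{y\in C}\min_i\,(f_i(x)-f_i(y))=\min_i f_i(x).$$

It vanishes on $C$ exactly at the weakly Pareto optimal points.

**Definition 2.2** Condition **(G)** holds with modulus $\nu\in(0,L]$ if

$$\max_{i\in I}f_i(x)\ge\frac\nu2\operatorname{dist}(x,S_I)^2\qquad\text{for all }x\in C\text{ and all nonempty }I.$$

We then put $\kappa=L/\nu$.

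If the objectives are $\nu$-strongly convex, (G) holds and $\kappa$ is the usual condition number. The same is true when $C=\mathbb R^n$, the sets $S_i$ are nested, and each $f_i$ has quadratic growth with modulus $\nu$.

**Lemma 2.3** ([15], Theorem 2.1.5) For $x\in\mathbb R^n$ and $y\in S_i$,

$$\langle\nabla f_i(x),x-y\rangle\ge f_i(x)+\frac{\|\nabla f_i(x)\|^2}{2L},\qquad \|\nabla f_i(x)\|^2\le2Lf_i(x).\tag{2-1}$$

The second inequality and (A1) give $f_i(x+d)\le\big(\sqrt{f_i(x)}+\sqrt{L/2}\,\|d\|\big)^2$. Hence $\sqrt{f_i}$ and $\sqrt u$ are $\sqrt{L/2}$-Lipschitz.

**Lemma 2.4** ([16], Theorem 2) Let $f$ have a Lipschitz gradient and attain its minimum value $0$. If $f\le\lambda\|\nabla f\|^2$ on $\mathbb R^n$, then $f\ge c\operatorname{dist}(\cdot,\arg\min f)^2$ for some $c>0$.

**Lemma 2.5** ([17]) If finitely many polyhedra $P_j$ have a common point, there is $\tau>0$ such that $\operatorname{dist}(x,\bigcap_jP_j)\le\tau\max_j\operatorname{dist}(x,P_j)$ for all $x$.

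## 3. The Algorithm and Its Convergence Rate

### 3.1. Description of the Algorithm

We recall the algorithm of [8], with its stopping test omitted.

**Algorithm 1**

**Step 1.** Choose $x_0\in C$, $\beta>0$, $\sigma\in(0,1)$, $\rho>1$, $\mu\in(0,1]$ and an integer $M\ge0$. Set $k=0$.

**Step 2.** Compute $v_k=v(x_k)$ from (1-1).

**Step 3.** For each $i$, set $C_{i,k}=\max_{0\le j\le\min\{k,M\}}f_i(x_{k-j})$.

**Step 4.** Let $\gamma_k$ be the largest $\gamma\in\{\mu,\mu/\rho,\mu/\rho^2,\dots\}$ such that

$$f_i(x_k+\gamma v_k)\le C_{i,k}+\sigma\gamma\langle\nabla f_i(x_k),v_k\rangle\quad\text{for all }i.\tag{3-1}$$

**Step 5.** Set $x_{k+1}=x_k+\gamma_kv_k$, increase $k$ by one, and return to Step 2.

In [8], the maximum in (1-1) runs over the unit vectors of the dual cone. For the orthant this gives the same direction. Indeed, that maximum is at least $\max_i\langle\nabla f_i(x),v\rangle$, with equality when all these numbers are nonpositive.

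The following facts are standard. Write $q=\min\{m,n\}$, and let $N_C$ denote the normal cone.

**Lemma 3.1** Let $x\in C$ and $v=v(x)$.

(1) There are convex weights $\omega_i$ and a vector $\xi\in N_C(x+v)$ with

$$v/\beta+\sum_i\omega_i\nabla f_i(x)+\xi=0.\tag{3-2}$$

If $v\ne0$, the weights can be chosen with at most $q$ nonzero entries.

(2) $\langle\nabla f_i(x),v\rangle\le-\|v\|^2/\beta$ for all $i$. If $v=0$, then $u(x)=0$.

(3) $\gamma_k\ge\gamma_{\min}:=\min\{\mu,\,2(1-\sigma)/(\rho\beta L)\}$, and $C_{i,k}$ is nonincreasing in $k$.

(4) If $C=\mathbb R^n$, then $-v/\beta$ is the point of least norm in $\operatorname{conv}\{\nabla f_i(x)\}$.

**Proof:** Equation (3-2) is the optimality condition of (1-1), with weights supported on the indices that attain the maximum. If $v\ne0$, the corresponding gradients lie in an affine hyperplane. Carathéodory's theorem in that hyperplane gives (1).

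Take the inner product of (3-2) with $v$. Since $\langle\xi,v\rangle\ge0$, we obtain the inequality in (2). If $u(x)>0$, then $x^*-x$ is a strict descent direction for every objective, so $v\neq0$.

By (2) and (A1), the test (3-1) holds whenever $\gamma\le2(1-\sigma)/(\beta L)$. Also $f_i(x_{k+1})\le C_{i,k}$. This gives (3).

For (4), we have $\xi=0$, so $g=-v/\beta$ lies in the convex hull. By (2), $\langle\nabla f_i(x),g\rangle\ge\|g\|^2$ for all $i$, which characterizes the point of least norm. ∎

### 3.2. Linear Convergence

The next lemma replaces (A2). It limits the cancellation among the gradients: when they are added in increasing order of function value, each addition shrinks the sum by a factor of at most $\sqrt\kappa$. Put

$$H=1+\kappa^{1/2}+\dots+\kappa^{(q-1)/2}.$$

**Lemma 3.2** Assume (G). Let $x\in C$ and $\xi\in N_C(x)$, and let $\omega_i$ be convex weights with at most $q$ nonzero entries. Then $g=\xi+\sum_i\omega_i\nabla f_i(x)$ satisfies

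$$\sqrt{u(x)}\le\sqrt{2/\nu}\;H\,\|g\|.\tag{3-3}$$

**Proof:** We may assume $u(x)>0$. Number the objectives of positive weight as $1,\dots,p$, where $p\le q$, so that $f_1(x)\le\dots\le f_p(x)$. Put

$$g_0=\xi,\qquad g_j=g_{j-1}+\omega_j\nabla f_j(x)\quad(1\le j\le p).$$

Fix $j$. Let $y$ be the projection of $x$ onto $S_{\{1,\dots,j\}}$, and put $d=\|x-y\|>0$ and $e=(x-y)/d$. By (G) and the ordering, $d\le\sqrt{2f_j(x)/\nu}$.

The point $y$ lies in $C$ and minimizes $f_1,\dots,f_j$. Hence

$$\langle g_{j-1},e\rangle\ge0.\tag{3-4}$$

By (2-1), $\langle\nabla f_j(x),e\rangle\ge d^{-1}\big(f_j(x)+\|\nabla f_j(x)\|^2/(2L)\big)$. Dropping the second term gives the first inequality below, and the arithmetic–geometric mean inequality gives the second:

$$\langle\nabla f_j(x),e\rangle\ge\sqrt{\nu u(x)/2},\qquad\langle\nabla f_j(x),e\rangle\ge\kappa^{-1/2}\|\nabla f_j(x)\|.\tag{3-5}$$

From (3-4) and the first inequality,

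$$\|g_j\|\ge\langle g_j,e\rangle\ge\omega_j\sqrt{\nu u(x)/2}.\tag{3-6}$$

We next show that

$$\|g_j\|\ge\kappa^{-1/2}\|g_{j-1}\|.\tag{3-7}$$

Let $w=\nabla f_j(x)/\|\nabla f_j(x)\|$ and $c=\langle w,e\rangle$. By (3-5), $c\ge\kappa^{-1/2}$. If $\langle g_{j-1},w\rangle\ge0$, then $\|g_j\|\ge\|g_{j-1}\|$. Otherwise (3-4) gives

$$0<-\langle g_{j-1},w\rangle\le-\langle g_{j-1},w-ce\rangle\le\sqrt{1-c^2}\,\|g_{j-1}\|.$$

The vectors $g_j$ and $g_{j-1}$ have the same component orthogonal to $w$. Therefore

$$\|g_j\|^2\ge\|g_{j-1}\|^2-\langle g_{j-1},w\rangle^2\ge c^2\|g_{j-1}\|^2,$$

which proves (3-7).

Since $g_p=g$, (3-6) and (3-7) yield $\omega_j\sqrt{\nu u(x)/2}\le\kappa^{(p-j)/2}\|g\|$. Summing over $j$ gives (3-3). ∎

To state the rate, define

$$b=\frac{\max\{0,\ \beta\mu L/2-1\}}{\sigma},\qquad\Gamma=\frac{2(1+2\beta L)^2}{\sigma\gamma_{\min}\beta L}\,\kappa H^2,\qquad\Lambda=(1+b)^M(\Gamma+bM).$$

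**Theorem 3.3** Assume (G). For every $x_0\in C$ and all parameters, Algorithm 1 satisfies

$$u(x_k)\le(1+1/\Lambda)^{-\lfloor k/(2M+1)\rfloor}\,u(x_0).\tag{3-8}$$

The iterates converge R-linearly to a weakly Pareto optimal point $\bar x$, and $F(x_k)\to F(\bar x)$ R-linearly.

In particular, for $\kappa\ge4$ and $0<\varepsilon\le1/2$, the bound $u(x_k)\le\varepsilon u(x_0)$ holds after

$$O\big(\kappa^{\min\{m,n\}}\log(1/\varepsilon)\big)$$

iterations. The implied constant depends only on $M,\sigma,\rho,\mu$ and $\beta L$.

**Proof:** Put $a_k=\sigma\gamma_k\|v_k\|^2/\beta$ and $U_k=\min_iC_{i,k}$. Then $U_k$ is nonincreasing, $U_0=u(x_0)$ and $0\le u(x_k)\le U_k$.

We first show that

$$u(x_k)\le\Gamma a_k.\tag{3-9}$$

If $v_k=0$, this follows from Lemma 3.1(2). Otherwise take the weights and the normal vector from (3-2). By (A1),

$$\Big\|\xi+\sum_i\omega_i\nabla f_i(x_k+v_k)\Big\|\le(1/\beta+L)\|v_k\|.$$

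Apply Lemma 3.2 at $x_k+v_k$ and use the Lipschitz continuity of $\sqrt u$. Since $\sqrt{L/2}\le\sqrt{2/\nu}\,HL$, we get

$$\sqrt{u(x_k)}\le\sqrt{2/\nu}\,H\,(1/\beta+2L)\|v_k\|.$$

Squaring and using $\gamma_k\ge\gamma_{\min}$ gives (3-9).

Next, (3-1), (A1) and Lemma 3.1(2) give

$$f_i(x_{l+1})\le C_{i,l}-a_l,\qquad f_i(x_{l+1})\le f_i(x_l)+ba_l.\tag{3-10}$$

Suppose that $l>k$ and $f_i(x_l)\le C_{i,k}-s$. Then (3-10) implies

$$f_i(x_{l+1})\le C_{i,k}-\max\{a_l,\ s-ba_l\}\le C_{i,k}-\frac{s}{1+b}.$$

Start at $l=k+1$ with $s=a_k$, and apply this estimate $M$ times. Taking the maximum over the window and then the minimum over $i$, we obtain

$$U_{k+M+1}\le U_k-(1+b)^{-M}a_k.\tag{3-11}$$

Let $A=\max_{k\le l\le k+M}a_l$. Applying (3-11) at an index that attains $A$ gives

$$U_{k+2M+1}\le U_k-(1+b)^{-M}A.$$

Now take an objective that attains $u(x_k)$. The second inequality in (3-10), together with (3-9), gives

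$$U_{k+2M+1}\le U_{k+M}\le(\Gamma+bM)A.$$

Eliminating $A$ yields $(1+1/\Lambda)U_{k+2M+1}\le U_k$. This proves (3-8), with $U_k$ in place of $u(x_k)$.

By (3-11),

$$\|x_{k+1}-x_k\|^2\le\frac{\beta\mu}{\sigma}a_k\le\frac{\beta\mu}{\sigma}(1+b)^MU_k.$$

Hence $x_k$ converges R-linearly to some $\bar x\in C$, and $u(\bar x)=0$. Since $F$ is locally Lipschitz, $F(x_k)$ converges R-linearly as well. Finally, $\kappa H^2\le4\kappa^q$ when $\kappa\ge4$. ∎

### 3.3. The Lower Bound

We now construct a problem in which every addition in Lemma 3.2 causes cancellation. Let $m\ge2$, $0<\nu<L$ and $\kappa=L/\nu$. Define $\theta\in(0,\pi/2)$ and $\chi>1$ by

$$\cos\theta=\frac{2\sqrt\kappa}{\kappa+1},\qquad\sin\theta=\frac{\kappa-1}{\kappa+1},\qquad\chi=\frac1{\cos^2\theta}=\frac{(\kappa+1)^2}{4\kappa}.$$

The number $\chi$ is the Kantorovich constant. The angle $\theta$ is the largest by which a positive definite matrix of condition number $\kappa$ can turn a vector.

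Let $e_1,\dots,e_{m+1}$ be the standard basis of $\mathbb R^{m+1}$, and write $x^{(i)}$ for the coordinates of $x$. Put $w_1=e_1$. For $2\le j\le m$, define

$$w_j=\cos\theta\,w_{j-1}+\sin\theta\,e_j,\qquad n_j=\cos\theta\,e_j-\sin\theta\,w_{j-1},\qquad h_j=\frac{e_j-\sqrt\kappa\,w_{j-1}}{\sqrt{\kappa+1}}.$$

These are unit vectors. The pair $(w_j,n_j)$ is a rotation of $(w_{j-1},e_j)$, so by induction $n_2,\dots,n_j,w_j$ are orthonormal.

Let $P_j$ be the projection onto the first $j$ coordinates. Set $C=\mathbb R^{m+1}$ and $f_j(x)=\frac12\langle x,Q_jx\rangle$, where

$$
\begin{aligned}
Q_1&=\nu P_1,\\
Q_j&=\nu P_j+(L-\nu)h_jh_j^{T}\qquad(2\le j<m),\\
Q_m&=\nu P_m+(L-\nu)h_mh_m^{T}+Le_{m+1}e_{m+1}^{T}.
\end{aligned}\tag{3-12}
$$

All nonzero eigenvalues equal $\nu$ or $L$, and the kernels are nested. Hence (A1), (A3) and (G) hold, with $\lambda_1=1/(2L)$ and $\lambda_2=1/(2\nu)$. Direct calculation gives

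$$Q_je_j=\sqrt{L\nu}\;n_j\qquad(2\le j\le m).\tag{3-13}$$

We allow the objectives to be rescaled. Fix $r\ge1$, and call a positive vector $\alpha\in\mathbb R^m$ *admissible* if $\max_i\alpha_i\le r\min_i\alpha_i$. Let $g(x,\alpha)$ be the point of least norm in $\operatorname{conv}\{\nabla f_i(x)/\alpha_i\}$.

**Lemma 3.4** There are $\delta,\eta>0$ and a point $\hat x$ with $\hat x^{(1)}=0$ that have the following property. Let $\alpha$ be admissible, and let $x$ belong to

$$\mathcal N=\{x:\|x-\hat x\|<\delta,\ x^{(1)}>0\}.$$

Then $u(x)=f_1(x)$ and $g=g(x,\alpha)\ne0$. Moreover, with $\hat g=g/\|g\|$,

$$\langle\nabla f_i(x),g\rangle=\alpha_i\|g\|^2\quad\text{for all }i,\tag{3-14}$$

$$\eta\le\hat g^{(1)}\le\sqrt{2\chi^{1-m}},\qquad\langle\hat g,Q_m\hat g\rangle\ge L/8.\tag{3-15}$$

**Proof:** Put $\tilde n_j=n_j$ for $2\le j<m$, and

$$\tilde n_m=\frac{n_m+\cos\theta\,e_{m+1}}{\sqrt{1+\cos^2\theta}}.$$

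These vectors are orthonormal. We first solve the least squares problem

$$\min_{s_2,\dots,s_m}\Big\|e_1+\sum_{j=2}^ms_j\tilde n_j\Big\|.\tag{3-16}$$

Since $\langle e_1,n_j\rangle=-\sin\theta\cos^{j-2}\theta$, every optimal coefficient $s_j=-\langle e_1,\tilde n_j\rangle$ is positive. The residual $y=e_1+\sum_js_j\tilde n_j$ satisfies

$$y^{(1)}=\|y\|^2=\frac{2\cos^{2(m-1)}\theta}{1+\cos^2\theta},\qquad y^{(m+1)}=\frac{\sin\theta\cos^{m-1}\theta}{1+\cos^2\theta}.$$

So $\hat y=y/\|y\|$ has $0<\hat y^{(1)}<\sqrt{2\chi^{1-m}}$ and $(\hat y^{(m+1)})^2\ge\frac14\sin^2\theta$. Consequently

$$\langle\hat y,Q_m\hat y\rangle\ge\nu+\tfrac14(L-\nu)\sin^2\theta>L/8.$$

For the last inequality, use $\sin^2\theta>1/2$ if $\kappa\ge6$, and $\nu>L/6$ otherwise. Put $\eta=\|y\|/2$. Then $\hat y$ satisfies all the inequalities in (3-15) strictly.

Now let $x^{(1)}>0$ and $p_i=\nabla f_i(x)/\alpha_i$, so that $p_1=\|p_1\|e_1$. Suppose $p_j\neq0$ for $j\ge2$, and put $\epsilon_j=\|p_1\|/\|p_j\|$. The points of the affine hull of the $p_i$ are

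$$\|p_1\|\Big(e_1+\sum_{j=2}^ms_j\Big(\frac{p_j}{\|p_j\|}-\epsilon_je_1\Big)\Big).\tag{3-17}$$

Their barycentric coordinates are $1-\sum_j\epsilon_js_j$ and $\epsilon_2s_2,\dots,\epsilon_ms_m$.

A least squares solution depends continuously on the data when the columns are independent. Suppose that each $p_j/\|p_j\|$ is close enough to $\tilde n_j$, and that each $\epsilon_j$ is small enough. Comparing with (3-16), the point of least norm in (3-17) then has positive barycentric coordinates and a direction close to $\hat y$. It therefore equals $g$ and satisfies (3-15). It is also orthogonal to every $p_i-g$, which gives (3-14).

It remains to find points with these properties. Take

$$\hat x=\big(0,\ R,\ R^2,\ \dots,\ R^{m-1},\ R^{m-1}\kappa^{-1/2}\cos\theta\big).$$

By (3-12) and (3-13), $\nabla f_j(\hat x)/\|\nabla f_j(\hat x)\|\to\tilde n_j$ as $R\to\infty$, for $2\le j\le m$. Fix a sufficiently large $R$. As $x\to\hat x$,

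$$\epsilon_j\le r\nu x^{(1)}/\|\nabla f_j(x)\|\to0$$

uniformly over admissible $\alpha$. Also $f_1(\hat x)=0<f_j(\hat x)$ for $j\ge2$. A sufficiently small $\delta$ therefore has all the required properties. ∎

**Theorem 3.5** Let $m\ge2$, $\kappa>1$ and $r\ge1$, and suppose that

$$T=\left\lfloor\frac{\kappa}{128\,r}\left(\frac{(\kappa+1)^2}{4\kappa}\right)^{m-1}\right\rfloor\ge1 .$$

For the problem (3-12), there is a nonempty open set $\Omega$ with the following property. Let $x_0\in\Omega$, and let

$$x_{k+1}=x_k-t_k\,g(x_k,\alpha_k),\qquad f_i(x_{k+1})\le C_{i,k}\quad\text{for all }i,\tag{3-18}$$

where the steps $t_k\ge0$ and the admissible scalings $\alpha_k$ are arbitrary. Then

$$u(x_k)\ge4^{-\lceil k/T\rceil}\,u(x_0)>0.\tag{3-19}$$

This holds for all $k$ if $M\le T$, and for $k\le T$ if $M$ is arbitrary.

In particular, (3-19) holds with $r=1$ for Algorithm 1, whatever the values of $\beta,\mu,\sigma$ and $\rho$.

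**Proof:** Let

$$\Omega=\{x:\|x-\hat x\|<\delta/2,\ 0<x^{(1)}<\eta\delta/2\},$$

and write $z_k=x_k^{(1)}$. We prove by induction, for $k\ge1$ in the stated range, that

$$x_k\in\mathcal N\qquad\text{and}\qquad z_k\ge\tfrac12z_{\max\{k-T,\,0\}}.\tag{3-20}$$

Assume that $x_0,\dots,x_{k-1}\in\mathcal N$. For $l<k$, put $d_l=z_l-z_{l+1}$ and $g_l=g(x_l,\alpha_l)$. By (3-15),

$$\eta\|x_{l+1}-x_l\|\le d_l\le\sqrt{2\chi^{1-m}}\,\|x_{l+1}-x_l\|.\tag{3-21}$$

In particular, $z_0\ge z_1\ge\dots\ge z_k$. By (3-14),

$$t_l\langle\nabla f_m(x_l),g_l\rangle\le r\,t_l\langle\nabla f_1(x_l),g_l\rangle=r\nu z_ld_l.$$

Since $f_m$ is quadratic, (3-15) and (3-21) now give

$$f_m(x_{l+1})-f_m(x_l)\ge-r\nu z_ld_l+\frac L{16}\|x_{l+1}-x_l\|^2\ge-r\nu z_ld_l+\frac{L\chi^{m-1}}{32}\,d_l^2.\tag{3-22}$$

Put $k'=\max\{k-T,0\}$. By (3-18), the reference values are nonincreasing, so $f_m(x_k)\le C_{m,k'}$. Choose $j$ in the window at time $k'$ with $f_m(x_j)=C_{m,k'}$. Then $j\le k'<k$. In both ranges of the theorem, $k-j\le2T$.

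Let $D=z_j-z_k\ge0$. Sum (3-22) over $j\le l<k$, and use $z_l\le z_j$ and the Cauchy–Schwarz inequality:

$$0\ge f_m(x_k)-f_m(x_j)\ge-r\nu z_jD+\frac{L\chi^{m-1}}{64\,T}\,D^2 .$$

It follows that

$$D\le\frac{64\,rT}{\kappa\chi^{m-1}}\,z_j\le\frac{z_j}2 .$$

Hence $z_k\ge z_j/2\ge z_{k'}/2>0$. By (3-21),

$$\|x_k-x_0\|\le(z_0-z_k)/\eta<\delta/2,$$

so $x_k\in\mathcal N$. This proves (3-20).

Iterating (3-20) gives $z_k\ge2^{-\lceil k/T\rceil}z_0$. Since $u(x_k)=\nu z_k^2/2$, (3-19) follows. By Lemma 3.1, Algorithm 1 satisfies (3-18) with $t_k=\beta\gamma_k$ and $\alpha_k=(1,\dots,1)$. ∎

When $M\le T$, reaching $u(x_k)\le\varepsilon u(x_0)$ therefore requires more than $T(\log_4(1/\varepsilon)-1)$ iterations. Since $\kappa\chi^{m-1}\ge4^{1-m}\kappa^m$, this matches Theorem 3.3 in both $\kappa$ and $\varepsilon$ for each fixed $m$. Since $\chi>1$, the number $T$ grows exponentially in $m$ for each fixed $\kappa>1$.

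**Remark 3.6** With $\beta L$ fixed, as in Theorem 3.3, the exponent $\min\{m,n\}$ is exact in every dimension.

Delete the last coordinate in (3-12), so that $n=m$, and take $r=1$ and $\tilde n_m=n_m$. The residual of (3-16) then has $\|y\|^2=\chi^{1-m}$. The continuity argument of Lemma 3.4 gives, near $\hat x$, both $\hat g^{(1)}\ge\eta$ and $g^{(1)}\le2\chi^{1-m}\nu x^{(1)}$. Algorithm 1 therefore satisfies

$$z_{k+1}\ge\Big(1-\frac{2\mu\beta L}{\kappa\chi^{m-1}}\Big)z_k .$$

For large $\kappa$ this factor is positive, and the iterates stay in $\mathcal N$ as before.

For $m>n\ge2$, use this example with $n$ objectives and repeat one of them. For $n>m\ge2$, use (3-12) and add unused coordinates. For $\min\{m,n\}=1$, take every $f_i(x)=\nu\|x\|^2/2$.

### 3.4. The Role of the Growth Condition

We show that (G) is necessary as well as sufficient. For nonempty $I$, write $u_I=\min_{i\in I}f_i$.

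**Theorem 3.7** Let $C=\mathbb R^n$, and fix the parameters of Algorithm 1. The following are equivalent.

(1) Condition (G) holds for some $\nu>0$.

(2) For every nonempty $I$ there are $A>0$ and $\tau\in(0,1)$ such that Algorithm 1, applied to $(f_i)_{i\in I}$, satisfies $u_I(x_k)\le A\tau^ku_I(x_0)$ for all $x_0$ and $k$.

**Proof:** Condition (G) passes to subfamilies, so Theorem 3.3 shows that (1) implies (2).

Assume (2). Let $G_I(x)$ be the distance from $0$ to $\operatorname{conv}\{\nabla f_i(x):i\in I\}$. This function is a minimum of $L$-Lipschitz functions, so it is $L$-Lipschitz. Along a run,

$$\|x_{l+1}-x_l\|\le\beta\mu\,G_I(x_l),\qquad G_I(x_{l+1})\le(1+\beta\mu L)\,G_I(x_l).$$

Fix $k$ with $A\tau^k\le1/4$. Then

$$\tfrac12\sqrt{u_I(x_0)}\le\sqrt{L/2}\,\|x_k-x_0\|\le\sqrt{L/2}\;\beta\mu\sum_{l<k}(1+\beta\mu L)^l\;G_I(x_0).$$

The point $x_0$ is arbitrary, and there are finitely many sets $I$. So for some $c>0$,

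$$G_I(x)\ge c\sqrt{u_I(x)}\qquad\text{for all }x\text{ and }I.\tag{3-23}$$

Fix $I$ and $x$, and put $f_I=\sum_{i\in I}f_i$. Number the members of $I$ as $1,\dots,p$ so that the numbers $\delta_j=\sqrt{f_j(x)}$ are nonincreasing, and set $\delta_{p+1}=0$. Apply (3-23) to the subfamily $\{1,\dots,j\}$, and bound the remaining gradients by (2-1):

$$c\,\delta_j\le\Big\|\sum_{i\le j}\nabla f_i(x)\Big\|\le\|\nabla f_I(x)\|+m\sqrt{2L}\,\delta_{j+1}.$$

Backward induction gives $\delta_1\le c'\|\nabla f_I(x)\|$, with $c'$ independent of $x$. Thus $f_I\le m(c')^2\|\nabla f_I\|^2$.

By Lemma 2.4, $f_I$ grows quadratically away from its set of minimizers, which is $S_I$. Since $\max_{i\in I}f_i\ge f_I/m$, condition (G) follows. ∎

In many cases (G) already follows from (A3). Part (2) below is the convex case of the fact that the minimizers of a $C^2$ PL function form a manifold [18]. We include the short proof.

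**Proposition 3.8** Assume (A3), and let $C$ be a polyhedron. Then (G) holds, and Theorem 3.3 applies without (A2), in each of the following cases.

(1) Every $S_i$ is a polyhedron.

(2) Every $f_i$ is twice continuously differentiable.

**Proof:** By Lemma 2.4, $f_i\ge c\operatorname{dist}(\cdot,S_i)^2$ for some $c>0$. Together with Lemma 2.5, this proves (1).

For (2), it suffices to show that each $S_i$ is affine. If it is not, the closed convex set $S_i$ has a relative boundary point $y$ and a unit outward normal $e$ at $y$ that is parallel to $\operatorname{aff}S_i$. The function $\langle e,\nabla^2f_i(\cdot)e\rangle$ vanishes on the relative interior of $S_i$, and hence at $y$. But $f_i(y+te)\ge ct^2$ for $t\ge0$, which is a contradiction. ∎

Second derivatives cannot be replaced by Lipschitz gradients in this proposition. The next example uses tangent sets, the familiar cause of slow convergence for projection methods [19].

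**Example 3.9** Let $p\ge2$ and $C=\mathbb R^2$. Define

$$S_\pm=\{(s,y):\pm y\ge|s|^p\},\qquad f_\pm=\tfrac12\operatorname{dist}(\cdot,S_\pm)^2,\qquad f_0=\tfrac12\|\cdot\|^2.$$

The three objectives are convex and have $1$-Lipschitz gradients. Each satisfies $f=\frac12\|\nabla f\|^2$, so (A3) holds with $x^*=0$. Their sum is even strongly convex.

Put $\varphi(s)=f_\pm(s,0)$, and let $0<s\le1$. Comparing with the point $(s,s^p)$, and with the tangent line at that point, gives

$$\frac{s^{2p}}{2(1+p^2)}\le\varphi(s)\le\frac{s^{2p}}2 .$$

By convexity, $0<\varphi'(s)\le\varphi(2s)/s\le2^{2p-1}s^{2p-1}$. Also $\varphi'(s)\le s$.

At $(s,0)$, the gradients of $f_\pm$ have first coordinate $\varphi'(s)$ and opposite second coordinates, while $\nabla f_0=(s,0)$. Hence $v(s,0)=(-\beta\varphi'(s),0)$.

Fix any parameters, and start at $(s_0,0)$ with $s_0>0$ small. Then $x_k=(s_k,0)$, where

$$s_k-\beta\mu\,2^{2p-1}s_k^{2p-1}\le s_{k+1}\le s_k-\beta\gamma_{\min}\varphi'(s_k).$$

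The sequence $s_k$ is positive and decreases to $0$. The left inequality shows that $s_k^{-(2p-2)}$ increases by a bounded amount at each step. Consequently $x_k\to0$, and for some $c>0$ all three objectives satisfy

$$f_i(x_k)-f_i(0)\ge c\,(k+1)^{-p/(p-1)} .$$

Thus (A1), (A3) and convexity do not imply linear convergence. As $p\to\infty$, the exponent approaches that of the rate $O(1/k)$, which the monotone method already has on general smooth convex problems [9] [10].

## 4. Conclusion

For convex objectives with a common minimizer, the assumption (A2) of [8] can be replaced by a condition on the problem itself: quadratic growth of every subfamily of objectives. Without constraints, this is exactly the condition under which the algorithm converges uniformly linearly on all subfamilies.

The cost is that the condition number enters to the power $\min\{m,n\}$. The slow runs occur on quadratics with nested solution sets, from an open set of starting points. They persist under arbitrary accepted step sizes, bounded rescaling of the objectives, and any memory up to the length $T$ of one slow phase.

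Our positive results use convexity and give a limit that is only weakly Pareto optimal. We have not determined the best dependence on the memory $M$. For fixed $\kappa$, our bounds place the base of the exponential in $m$ between $(\kappa+1)^2/(4\kappa)$ and $\kappa$, and its exact value remains open.
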